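# A SHARP CONVERGENCE CRITERION FOR THE ITERATIVELY REGULARIZED STOCHASTIC GRADIENT METHOD WITH MIXINGALE NOISE

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the iteratively regularized projected stochastic gradient method for a solvable variational inequality in a Hilbert space, with a monotone, hemicontinuous map of linear growth. The convergence theorem of Jadamba, Khan, Sama, and Yang requires square integrable noise that is a martingale difference up to a summable bias. We replace this requirement by $L^p$ bounds, for any $p>1$, on the conditional expectations of the noise given each earlier time. The bounds are arbitrary, provided that they admit noise of unit size at every step. Correlated noise may depend on the state if it preserves monotonicity or obeys the same bounds in Lipschitz form. We assume bounded step sizes $\alpha_n$ and vanishing regularization parameters $\varepsilon_n$ with $\sum\alpha_n\varepsilon_n=\infty$, under a variation condition that every nonincreasing $\{\varepsilon_n\}$ satisfies. We then exhibit a series whose convergence is necessary and sufficient for almost sure strong convergence to the minimal norm solution over the whole class of problems and noises. The result covers infinite variance, slowly mixing Markov samples, and long memory.

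**Keywords.** Heavy tails; Iterative regularization; Long-range dependence; Mixingales; Stochastic approximation; Variational inequalities.

## 1. Introduction

Let $H$ be a real Hilbert space, let $K\subset H$ be nonempty, closed, and convex, and let $F:H\to H$ be monotone and hemicontinuous. The problem of interest is to find $u\in K$ with

$$\langle F(u),v-u\rangle\ge0,\quad\text{for every }v\in K,\tag{1.1}$$

when only noisy values of $F$ are available. Motivated by the identification of a random coefficient in an elliptic PDE, Jadamba, Khan, Sama, and Yang [1] analyzed the scheme

$$u_{n+1}=P_K[u_n-\alpha_n(F(u_n)+\varepsilon_nu_n+\omega_n)],\qquad \varepsilon_n\to0.\tag{1.2}$$

Their main result [1, Theorem 2.3] assumes that (1.1) is solvable, that $F$ grows at most linearly, and that

$$\|\mathbb E[\omega_n|\mathbb F_n]\|\le c_1\beta_n(1+\|F(u_n)\|),\qquad \mathbb E[\|\omega_n\|^2|\mathbb F_n]\le c_2\big(1+\delta_n^{-1}\|F(u_n)\|^2\big).\tag{1.3}$$

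The four parameter sequences are positive and bounded, and they satisfy

$$\sum\alpha_n\varepsilon_n=\infty,\quad \sum\Big(\alpha_n^2+\frac{\alpha_n^2}{\delta_n}+\alpha_n\beta_n\Big)<\infty,\quad \sum\frac{1+\alpha_n\varepsilon_n}{\alpha_n\varepsilon_n}\Big|\frac{\varepsilon_{n-1}-\varepsilon_n}{\varepsilon_n}\Big|^2<\infty.\tag{1.4}$$

The conclusion is that $\|u_{n+1}-u_{\varepsilon_n}\|\to0$ almost surely, where $u_\varepsilon$ solves (1.1) with $F+\varepsilon I$ in place of $F$. Hemicontinuity enters that theorem through the regularized solutions.

These conditions force the noise to have finite conditional variance and to be almost unpredictable one step ahead. They already fail for typical samples from a finite Markov chain. The aim of this paper is to determine exactly how much dependence, and how heavy a tail, the method tolerates.

We describe the noise by an exponent $p>1$ and an array $\theta_{m,n}$ that bounds, in $L^p$, the part of the $n$th error that can be predicted at time $m$. From this array and the step sizes we form the series (2.11). Under the assumptions summarized in the abstract, Theorem 2.2 shows that convergence of the series implies almost sure strong convergence of the iterates. Theorem 2.3 shows that, if the series diverges, some admissible noise prevents convergence to the minimal norm solution even for $F=0$ on the real line. Neither result needs monotone step sizes, stationary noise, or a Lipschitz map $F$.

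The theorem of [1] is a special case. As another case, if $p=2$ and the predictable part of the noise at lag $i$ is $O(i^{-\gamma})$ with $\gamma>1/2$, the criterion is just $\sum\alpha_n^2<\infty$. Thus dependence that is not even summable can cost nothing.

Regularized stochastic methods have been analyzed for unbiased samples in [2, 3, 4], and in continuous time in [5]. Conditions of the form (1.3) appear in [6]. For unregularized stochastic approximation, Nguyen, Nguyen, Nguyen, and Maguluri [7] obtained the condition $\sum\alpha_n^p<\infty$ for martingale differences with conditional $p$th moments and Lipschitz maps in finite dimensions. Long memory and heavy tails were treated by Anantharam and Borkar [8] and, for strongly monotone Lipschitz maps, by Chandak, Yadav, Özgür, and Bambos [9]. Blaser and Zhang [10] considered nonexpansive maps driven by a finite Markov chain. For mirror descent with dependent data, see [11, 12]. We know of no earlier necessary and sufficient criterion for (1.2) with dependent noise.

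Several ideas in the proof have precedents. Our noise condition is a form of McLeish's mixingale condition [13], see also [14]. Replacing the iterate by one known at an earlier time is standard, see [11]. Conditioning on many time scales is used in [13, 15, 16], and blockwise comparison with noise-free dynamics comes from the ODE method [17]. The deterministic Lemma 2.1 adapts an argument of Cominetti, Peypouquet, and Sorin [18]. The new ingredient is the maximal inequality (2.20) for the nonlinear projected recursion, together with a matching lower bound.

Section 2 states and proves the criterion. Section 3 evaluates it for concrete noise classes and recovers the theorem of [1]. Section 4 works out polynomial parameters, and Section 5 comments on the scope of the results.

## 2. The Iteratively Regularized Method with Dependent Noise

Let $\mathscr S(F,K)$ be the solution set of (1.1), and let $N_K$ be the normal cone map of $K$. We need the following classical facts, see [19, 20].

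**Theorem 2.1.** *Let $F:H\to H$ be monotone and hemicontinuous, and let $\mathscr S(F,K)\neq\emptyset$. Then $A:=F+N_K$ is maximal monotone, with domain $K$ and $A^{-1}(0)=\mathscr S(F,K)$. Its resolvents are nonexpansive maps from $H$ into $K$, and its graph is sequentially weak-strong closed. The set $\mathscr S(F,K)$ is closed and convex, and $u_\varepsilon$ converges strongly to its minimal norm element $\bar u$ as $\varepsilon\downarrow0$.*

Throughout, $\{\alpha_n\}$ and $\{\varepsilon_n\}$ are bounded, positive, deterministic sequences with

$$t_n:=\alpha_n\varepsilon_n,\qquad\sum_{n\ge1}t_n=\infty.$$

Intervals of indices consist of integers. Put $n_1=1$, and let $n_{j+1}$ be the least $l$ with $\sum_{n=n_j}^{l-1}t_n\ge1$. The *blocks* $I_j:=[n_j,n_{j+1})$ satisfy

$$1\le\sum_{n\in I_j}t_n\le1+\sup_nt_n,\qquad\prod_{n\in I_j}(1+t_n)^{-1}\le\frac12.\tag{2.1}$$

We will compare the stochastic iterates with compositions of the maps $T_n:=(I+\alpha_n(A+\varepsilon_nI))^{-1}$. Write $\Phi_{k,n}:=T_{n-1}\circ\dots\circ T_k$, with $\Phi_{k,k}=I$. For $x,x'\in K$,

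$$\|T_nx-T_nx'\|\le(1+t_n)^{-1}\|x-x'\|,\tag{2.2}$$

$$\|T_nx-x\|\le\frac{\alpha_n}{1+t_n}\operatorname{dist}(0,Ax+\varepsilon_nx)\le\alpha_n\|F(x)+\varepsilon_nx\|,\tag{2.3}$$

$$\|T_nx-\bar u\|\le\max\{\|x-\bar u\|,\|\bar u\|\}.\tag{2.4}$$

Indeed, (2.2) holds on all of $H$ by strong monotonicity. The other two bounds follow from it, because $x=T_n(x+\alpha_nf)$ for $f\in Ax+\varepsilon_nx$, and $\bar u=T_n((1+t_n)\bar u)$.

**Lemma 2.1.** *Under the hypotheses of Theorem 2.1, suppose that*

$$\varepsilon_n\to0\qquad\text{and}\qquad\lim_{j\to\infty}\sum_{n\in I_j}|\varepsilon_{n+1}-\varepsilon_n|=0.\tag{2.5}$$

*Then $v_n:=\Phi_{1,n}\bar u$ converges strongly to $\bar u$.*

*Proof.* Suppose that nonnegative numbers satisfy $s_{n+1}\le s_n/(1+t_n)+c_n$ and $\sum_{I_j}c_n\to0$. Then $s_n\to0$, since (2.1) gives $s_{n_{j+1}}\le s_{n_j}/2+\sum_{I_j}c_n$, while $s_n\le s_{n_j}+\sum_{I_j}c_i$ on $I_j$. We use this observation twice.

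By (2.4), $\|v_n\|\le2\|\bar u\|$. Let $s_n:=\operatorname{dist}(0,Av_n+\varepsilon_nv_n)$. Since $(v_n-v_{n+1})/\alpha_n\in Av_{n+1}+\varepsilon_nv_{n+1}$, inequality (2.3) gives

$$s_{n+1}\le\frac{s_n}{1+t_n}+2\|\bar u\|\,|\varepsilon_{n+1}-\varepsilon_n|.$$

Hence $s_n\to0$, and every weak cluster point of $\{v_n\}$ lies in $\mathscr S(F,K)$. Consequently, $\langle\bar u,\bar u-v_n\rangle_+\to0$.

The monotonicity of $A$ gives $\langle v_n-v_{n+1}-t_nv_{n+1},v_{n+1}-\bar u\rangle\ge0$, and therefore

$$(1+2t_n)\|v_{n+1}-\bar u\|^2\le\|v_n-\bar u\|^2+2t_n\langle\bar u,\bar u-v_{n+1}\rangle_+.$$

The observation and (2.1) now yield $v_n\to\bar u$. □

Every sequence that decreases to zero satisfies (2.5).

Let $\{\mathbb F_n\}_{n\ge1}$ be a filtration on a probability space $(\Omega,\mathbb F,\mathbb P)$. Random elements of $H$ are strongly measurable, and $\|X\|_p:=(\mathbb E\|X\|^p)^{1/p}$. We allow two kinds of noise:

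- an $\mathbb F_{n+1}$-measurable vector $\omega_n$, as in (1.2);
- a random field $\xi_n:\Omega\times K\to H$, such that $\xi_n(z)$ is $\mathbb F_{n+1}$-measurable whenever the $K$-valued random variable $z$ is.

The method reads as follows.

1: Choose any $\mathbb F_1$-measurable $u_1\in K$.

2: For $n\ge1$, set

$$u_{n+1}=P_K\big[u_n-\alpha_n\big(F(u_n)+\varepsilon_nu_n+\xi_n(u_n)+\omega_n\big)\big].\tag{2.6}$$

This is the scheme (1.2) with total error $\xi_n(u_n)+\omega_n$.

Fix $p\in(1,\infty)$, and put

$$q:=\min\{p,2\},\qquad\lambda:=1-1/q.$$

A *profile* is an array of real numbers such that, for every $n\ge1$,

$$0=\theta_{0,n}\le\theta_{1,n}\le\dots\le\theta_{n+1,n}=:\sigma_n,\qquad\sigma_n\ge1.$$

Let $\mathcal P$ be the set of nonnegative sequences $\mu=(\mu_i)_{i\ge0}$ with $\sum\mu_i\le1$, and write $\mu[m,n]:=\sum_{i=m}^n\mu_i$. For a finite set $J$ of positive integers, define

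$$Q_n(\mu):=\sum_{m=0}^n(\theta_{m+1,n}-\theta_{m,n})\,\mu[m,n]^\lambda,\qquad\Gamma(J):=\max_{\mu\in\mathcal P}\sum_{n\in J}\alpha_nQ_n(\mu).\tag{2.7}$$

For nonempty $J$, this is a finite-dimensional concave maximization problem. The maximum is attained at a probability vector on $[0,\max J]$.

**Lemma 2.2.** (a) *If $J$ and $J'$ are disjoint, then $\Gamma(J)^q+\Gamma(J')^q\le\Gamma(J\cup J')^q$. Moreover, $\sum_{n\in J}(\alpha_n\sigma_n)^q\le\Gamma(J)^q$.*

(b) *For $1\le k\le n$, there are integers $n=m_1>\dots>m_R=k$ such that*

$$\sum_{r=1}^{R-1}\theta_{m_r,n}\,\mu[m_{r+1},n]^\lambda\le4Q_n(\mu),\quad\text{for every }\mu\in\mathcal P.$$

*Proof.* (a) Let $\mu$ and $\mu'$ be maximizers for $J$ and $J'$. Testing with $s\mu+(1-s)\mu'$ gives

$$\Gamma(J\cup J')\ge s^\lambda\Gamma(J)+(1-s)^\lambda\Gamma(J').$$

Maximizing over $0\le s\le1$ proves the first claim. The second follows because $\Gamma(\{n\})=\alpha_n\sigma_n$.

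(b) Write $\theta_m$ for $\theta_{m,n}$. If $m_r>k$, let $m_{r+1}$ be the largest $m\in(k,m_r)$ with $\theta_m\le\theta_{m_r}/2$. If there is no such $m$, let $m_{r+1}=k$.

For $0<s\le\sigma_n$, define $m(s)$ by $\theta_{m(s)}<s\le\theta_{m(s)+1}$. Then

$$Q_n(\mu)=\int_0^{\sigma_n}\mu[m(s),n]^\lambda\,ds.$$

If $r<R$ and $\theta_{m_r}>0$, the construction gives $\theta_{m_{r+1}+1}>\theta_{m_r}/2$. Hence $m(s)\le m_{r+1}$ for $\theta_{m_r}/4<s\le\theta_{m_r}/2$. These ranges of $s$ are disjoint for $1\le r<R$. Integrating over them proves the claim. □

We can now state the main result.

**Theorem 2.2.** *Let $H$ be a real Hilbert space, $K\subset H$ be closed and convex, and $F:H\to H$ be monotone and hemicontinuous, with $\mathscr S(F,K)\ne\emptyset$. Let $1<p<\infty$, let $\theta$ be a profile, and let $\{u_n\}$ be generated by (2.6). Suppose that the following hold for some constant $c>0$.*

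**(A₁)** *$\|F(u)\|\le c(1+\|u\|)$ on $K$.*

**(A₂)** *For $1\le m\le n+1$, there are random variables $\Lambda_{m,n}\ge0$ with $\|\Lambda_{m,n}\|_p\le c\,\theta_{m,n}$ such that, for every bounded $\mathbb F_m$-measurable $z\in K$,*

$$\|\mathbb E[\xi_n(z)|\mathbb F_m]\|\le\Lambda_{m,n}(1+\|z\|)\quad\text{almost surely}.\tag{2.8}$$

*(For $m=n+1$, the left side is $\|\xi_n(z)\|$.) In addition, one of the following alternatives holds:*

- **(M)** *for every $n$, the map $F+\xi_n$ is almost surely monotone on $K$;*
- **(L)** *$\|\mathbb E[\xi_n(z)-\xi_n(z')|\mathbb F_m]\|\le\Lambda_{m,n}\|z-z'\|$ almost surely, for all $m,n$ and all $z,z'$ as above.*

*The remaining noise satisfies*

$$\Big\|\frac{\omega_n}{1+\|u_n\|}\Big\|_p\le c\,\sigma_n,\tag{2.9}$$

$$\Big\|\mathbb E\Big[\frac{\omega_n}{1+\|u_n\|}\Big|\mathbb F_n\Big]\Big\|_p\le c\,\theta_{1,n}.\tag{2.10}$$

**(A₃)** *The bounded positive sequences $\{\alpha_n\}$ and $\{\varepsilon_n\}$ satisfy $\sum\alpha_n\varepsilon_n=\infty$ and (2.5).*

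*If*

$$\sum_{j=1}^\infty\Gamma(I_j)^p<\infty,\tag{2.11}$$

*then, almost surely, $u_n\to\bar u$ strongly and $\|u_{n+1}-u_{\varepsilon_n}\|\to0$.*

*Proof.* The letter $C$ denotes constants that depend only on $p$, $c$, and $\sup\varepsilon_n$. Let $g(x):=\|x\|^{p-2}x$, with $g(0)=0$. We use the standard inequalities

$$\|g(x)-g(x')\|\le C(\|x\|+\|x'\|)^{p-q}\|x-x'\|^{q-1},\tag{2.12}$$

$$\|x+z\|^p\le\|x\|^p+p\langle g(x),z\rangle+C(\|x\|+\|z\|)^{p-q}\|z\|^q.\tag{2.13}$$

The first is the Hölder continuity of $g$ for $p\le2$ and the mean value inequality for $p\ge2$. The second follows from it by integration. Factors with exponent zero are omitted.

*Step 1: localization on a block.* Fix $j$, and define

$$\rho:=2\big\lceil1+\|\bar u\|+\|u_{n_j}-\bar u\|\big\rceil,\qquad K_\rho:=\{z\in K:\|z-\bar u\|\le\rho\}.$$

The radius $\rho$ is integer valued and $\mathbb F_{n_j}$-measurable. On $K_\rho$ we have $1+\|z\|\le2\rho$. By (2.3) and (2.4), each $T_n$ maps $K_\rho$ into itself and moves its points by at most $C\rho\alpha_n$.

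For $n\in I_j$, put

$$\tilde\omega_n:=\omega_n\mathbf 1_{\{u_n\in K_\rho\}},\qquad\zeta_n(z):=\frac{\xi_n(z)+\tilde\omega_n}{\rho}.$$

For $n_j\le m\le n+1$, let $\tilde\Lambda_{m,n}:=2\Lambda_{m,n}+\|\mathbb E[\tilde\omega_n/\rho\,|\mathbb F_m]\|$.

The vector $\tilde\omega_n/\rho$ equals $\omega_n/(1+\|u_n\|)$ times an $\mathbb F_n$-measurable factor between $0$ and $2$. Thus (2.9), (2.10), and the tower property give $\|\tilde\Lambda_{m,n}\|_p\le C\theta_{m,n}$. Applying (2.8) on each event where $\rho$ is constant, we obtain

$$\|\mathbb E[\zeta_n(z)|\mathbb F_m]\|\le\tilde\Lambda_{m,n},\quad\text{for every }\mathbb F_m\text{-measurable }z\in K_\rho.\tag{2.14}$$

Under (L), we likewise have $\|\mathbb E[\zeta_n(z)-\zeta_n(z')|\mathbb F_m]\|\le\tilde\Lambda_{m,n}\|z-z'\|/\rho$.

Define adapted auxiliary iterates by $w_{n_j}:=u_{n_j}$ and

$$w_{n+1}:=P_{K_\rho}[w_n-\alpha_n\rho h_n],\qquad h_n:=\frac{F(w_n)+\varepsilon_nw_n}{\rho}+\zeta_n(w_n).$$

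Since $\sigma_n\ge1$, we have $\|h_n\|_p\le C\sigma_n$. For $n_j\le k\le n\le n_{j+1}$, let

$$d(k,n):=\|w_n-\Phi_{k,n}w_k\|/\rho\le2.$$

*Step 2: a one-step inequality.* Fix $k\le n$ in $I_j$, and write $y_i:=\Phi_{k,i}w_k$ and $x_n:=(w_n-y_{n+1})/\rho$. Set

$$\eta_n(z):=\begin{cases}\zeta_n(y_{n+1})&\text{under (M)},\\ \zeta_n(z)&\text{under (L)},\end{cases}\qquad\varphi_n(z):=\Big\langle\eta_n(z),g\Big(\frac{z-y_{n+1}}\rho\Big)\Big\rangle.$$

Since $y_{n+1}=T_ny_n$ and $w_n\in K$,

$$\langle y_{n+1}-y_n+\alpha_n(F(y_{n+1})+\varepsilon_ny_{n+1}),x_n\rangle\ge0.$$

The vector $g(x_n)$ is a nonnegative multiple of $x_n$. Hence the convexity of $\|\cdot\|^p$ gives

$$\|x_n\|^p\le d(k,n)^p+\frac{p\alpha_n}\rho\langle F(y_{n+1})+\varepsilon_ny_{n+1},g(x_n)\rangle.$$

The monotonicity of $F+\xi_n$ under (M), or of $F$ under (L), gives

$$\Big\langle h_n-\frac{F(y_{n+1})+\varepsilon_ny_{n+1}}\rho,g(x_n)\Big\rangle\ge\varphi_n(w_n).$$

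Finally, $y_{n+1}\in K_\rho$ implies $d(k,n+1)\le\|x_n-\alpha_nh_n\|$. Combining these facts with (2.13), we obtain

$$d(k,n+1)^p\le d(k,n)^p-p\alpha_n\varphi_n(w_n)+\mathcal E_n,\tag{2.15}$$

where $\mathcal E_n:=C(\|x_n\|+\alpha_n\|h_n\|)^{p-q}(\alpha_n\|h_n\|)^q$.

We also need a conditional estimate for $\varphi_n$. Let $k\le m\le n+1$, let $z,z'\in K_\rho$ be $\mathbb F_m$-measurable, and put $x=(z-y_{n+1})/\rho$ and $x'=(z'-y_{n+1})/\rho$. Then

$$|\mathbb E[\varphi_n(z)-\varphi_n(z')|\mathbb F_m]|\le C\tilde\Lambda_{m,n}(\|x\|+\|x'\|)^{p-q}\|x-x'\|^{q-1}.\tag{2.16}$$

To see this, note that $y_{n+1}$ is $\mathbb F_k$-measurable, and write

$$\varphi_n(z)-\varphi_n(z')=\langle\eta_n(z'),g(x)-g(x')\rangle+\langle\eta_n(z)-\eta_n(z'),g(x)\rangle.$$

The first term is controlled by (2.12) and (2.14). The second vanishes under (M). Under (L), its conditional expectation has modulus at most $\tilde\Lambda_{m,n}\|x-x'\|\|x\|^{p-1}$. This suffices because $\|x\|\le2$ and $\|x-x'\|\le2$.

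*Step 3: a maximal inequality.* For $n_j\le k<l\le n_{j+1}$ and $0<\delta\le\infty$, define the stopping time

$$\tau(k,l,\delta):=\min\big(\{n\in[k,l]:d(k,n)\ge\delta\}\cup\{l\}\big).$$

Let $B$ be the smallest number $B\ge1$ such that

$$\|d(k,\tau(k,l,\delta))\|_p\le B\,\Gamma([k,l))\quad\text{for all such }k,l,\delta.\tag{2.17}$$

It is finite, because $d\le2$ and $\Gamma([k,l))\ge\min_{I_j}\alpha_n>0$. We claim that $B\le C$.

Fix $k,l,\delta$, and abbreviate $\tau:=\tau(k,l,\delta)$ and $\Gamma:=\Gamma([k,l))$. For $k<m\le l$ we have $\min\{\tau,m\}=\tau(k,m,\delta)$. Therefore

$$\|\mathbf 1_{\{m<\tau\}}d(k,m)\|_p\le B\Gamma,\quad k\le m\le l.\tag{2.18}$$

For $i\in[k,l)$, define

$$\mu_i:=\frac{\Gamma([k,i+1))^q-\Gamma([k,i))^q}{\Gamma^q},\qquad\nu_i:=\frac{\mathbb E[d(k,\tau)^p\mathbf 1_{\{\tau=i\}}]}{(B\Gamma)^p},$$

and let all other coordinates be zero. Then $\mu,\nu\in\mathcal P$. By (2.17) with $\delta=\infty$ and Lemma 2.2(a),

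$$\|d(m',m)\|_p\le B\,\Gamma([m',m))\le B\Gamma\,\mu[m',m-1]^{1/q},\quad k\le m'<m\le l.\tag{2.19}$$

Fix $n\in[k,l)$, and put $z_m:=\Phi_{m,n+1}w_m$ for $k\le m\le n$. This point is $\mathbb F_m$-measurable. By (2.2),

$$\|z_m-z_{m'}\|\le\rho\,d(m',m),\qquad k\le m'\le m\le n.$$

Moreover, $z_k=y_{n+1}$, so $\varphi_n(z_k)=0$. With the integers $m_r$ of Lemma 2.2(b), we can therefore telescope:

$$\mathbf 1_{\{n<\tau\}}\varphi_n(w_n)=U_n+\sum_{r=1}^{R-1}(V_{n,r}-W_{n,r}),$$

where

$$\begin{aligned}U_n&:=\mathbf 1_{\{n<\tau\}}\big(\varphi_n(w_n)-\varphi_n(z_n)\big),\\ V_{n,r}&:=\mathbf 1_{\{m_r<\tau\}}\big(\varphi_n(z_{m_r})-\varphi_n(z_{m_{r+1}})\big),\\ W_{n,r}&:=\mathbf 1_{\{m_{r+1}<\tau\le m_r\}}\varphi_n(z_{m_{r+1}}).\end{aligned}$$

To estimate $U_n$ and $\mathcal E_n$, note that

$$\|w_n-z_n\|\le C\rho\alpha_n,\qquad\|x_n\|\le d(k,n)+C\alpha_n,\qquad\alpha_n\le\alpha_n\sigma_n\le\Gamma.$$

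Inequality (2.16) with $m=n+1$, together with (2.18) and Hölder's inequality, yields

$$\alpha_n|\mathbb EU_n|+\mathbb E[\mathbf 1_{\{n<\tau\}}\mathcal E_n]\le C(B\Gamma)^{p-q}(\alpha_n\sigma_n)^q.$$

For $V_{n,r}$, we condition on $\mathbb F_{m_r}$ and use (2.16). Hölder's inequality with exponents $p$, $p/(p-q)$, and $p/(q-1)$, followed by (2.18) and (2.19), gives

$$\begin{aligned}|\mathbb EV_{n,r}|&\le C\,\mathbb E\big[\tilde\Lambda_{m_r,n}\mathbf 1_{\{m_r<\tau\}}\big(d(k,m_r)+d(k,m_{r+1})\big)^{p-q}d(m_{r+1},m_r)^{q-1}\big]\\&\le C\theta_{m_r,n}(B\Gamma)^{p-1}\mu[m_{r+1},n]^\lambda.\end{aligned}$$

The event in $W_{n,r}$ also belongs to $\mathbb F_{m_r}$. On it we have $\tau<l$, and hence $d(k,m_{r+1})<\delta\le d(k,\tau)$. Using (2.16) with $z'=y_{n+1}$, we get

$$\begin{aligned}|\mathbb EW_{n,r}|&\le C\theta_{m_r,n}\big(\mathbb E[d(k,\tau)^p\mathbf 1_{\{m_{r+1}<\tau\le m_r\}}]\big)^{1-1/p}\\&\le C\theta_{m_r,n}(B\Gamma)^{p-1}\nu[m_{r+1},n]^\lambda.\end{aligned}$$

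The last step uses $1-1/p\ge\lambda$ and $\sum\nu_i\le1$.

Now multiply (2.15) by $\mathbf 1_{\{n<\tau\}}$, sum over $n\in[k,l)$, and take expectations. Lemma 2.2 and (2.7) give

$$\begin{aligned}\mathbb E\,d(k,\tau)^p&\le C(B\Gamma)^{p-q}\Gamma^q+C(B\Gamma)^{p-1}\sum_{n=k}^{l-1}\alpha_n\big(Q_n(\mu)+Q_n(\nu)\big)\\&\le CB^{p-1}\Gamma^p.\end{aligned}$$

By the minimality of $B$, we have $B^p\le\max\{1,CB^{p-1}\}$, which proves the claim. Markov's inequality then shows that $D_j:=\max_{n_j\le n\le n_{j+1}}d(n_j,n)$ satisfies

$$\mathbb P(D_j\ge\delta)\le C\delta^{-p}\,\Gamma(I_j)^p,\quad\delta>0.\tag{2.20}$$

*Step 4: conclusion.* By (2.11), (2.20), and the Borel–Cantelli lemma, $D_j\to0$ almost surely.

Write $\rho_j$ for the radius used on block $j$. By (2.4), $\|\Phi_{n_j,n}u_{n_j}-\bar u\|\le\rho_j/2$. If $D_j<1/2$, it follows that $\|w_n-\bar u\|<\rho_j$ for $n_j\le n\le n_{j+1}$. A projection onto $K_\rho$ that lies in the open ball is also the projection onto $K$, by convexity. Induction therefore gives $\tilde\omega_n=\omega_n$ and $w_{n+1}=u_{n+1}$ for all $n\in I_j$.

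Let $e_j:=\|u_{n_j}-v_{n_j}\|$, with $v_n$ as in Lemma 2.1. Since $\|v_n-\bar u\|\le\|\bar u\|$, we have $\rho_j\le2e_j+4(1+\|\bar u\|)$. By (2.1) and (2.2), almost surely for all large $j$,

$$e_{j+1}\le\tfrac12e_j+D_j\rho_j,\qquad\max_{n\in I_j}\|u_n-v_n\|\le e_j+D_j\rho_j.$$

Hence $e_j\to0$ and $\|u_n-v_n\|\to0$ almost surely. Lemma 2.1 and Theorem 2.1 complete the proof. □

The next result shows that (2.11) cannot be weakened, whatever the profile and the step sizes are.

**Theorem 2.3.** *Let $1<p<\infty$, let $\theta$ be a profile, and assume* (A₃). *Suppose that $\sum_j\Gamma(I_j)^p=\infty$. Take $H=K=\mathbb R$, $F=0$, $u_1=0$, and $\omega_n=0$. Then there is a noise $\xi_n$, not depending on the state and satisfying* (A₂), *such that $\mathbb P(u_n\to\bar u)=0$.*

*Consequently, under* (A₃), *condition (2.11) holds if and only if $u_n\to\bar u$ almost surely for all problems and noises admitted in Theorem 2.2.*

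*Proof.* For each $j$, let $\mu^j$ be a probability vector on $[0,n_{j+1})$ that attains $\Gamma(I_j)$. Put $\pi_j:=\min\{1,\Gamma(I_j)^p\}$. Take the following mutually independent random variables:

- symmetric signs $s_i^j$, for $i\ge0$ and $j\ge1$;
- indices $L_j$ with law $\mu^j$;
- amplitudes $\chi_j$, equal to $\pi_j^{-1/p}$ with probability $\pi_j$ and to $0$ otherwise.

Let $\mathbb F_m$ be generated by all $L_j$, all $\chi_j$, and the signs $s_i^j$ with $i<m$.

Fix $j$, and suppress it in $\mu^j$, $s_i^j$, and $L_j$. For $n\in I_j$ and $0\le m\le n$, put $Y_{m,n}:=0$ if $\mu[m,n]=0$. Otherwise, put

$$Y_{m,n}:=\begin{cases}\mu[m,n]^{-1/2}\sum_{i=m}^n\sqrt{\mu_i}\,s_i,&p\ge2,\\ \mu[m,n]^{-1/p}\,s_L\mathbf 1_{\{m\le L\le n\}},&p<2.\end{cases}$$

Then $Y_{m,n}$ is $\mathbb F_{n+1}$-measurable, and $\mathbb E[Y_{m,n}|\mathbb F_k]=0$ for $1\le k\le m$. Also $\|Y_{m,n}\|_p\le C$, by Khintchine's inequality in the first case and directly in the second. Therefore

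$$X_n:=\sum_{m=0}^n(\theta_{m+1,n}-\theta_{m,n})Y_{m,n}$$

satisfies $\|\mathbb E[X_n|\mathbb F_k]\|_p\le C\theta_{k,n}$ for $1\le k\le n+1$. This conditional expectation is independent of $\chi_j$, and $\|\chi_j\|_p=1$. Hence $\xi_n:=\chi_jX_n$ satisfies (A₂), with both (M) and (L).

Let $S_j:=\sum_{n\in I_j}\alpha_nX_n$. We claim that

$$\mathbb P\big(|S_j|\ge\Gamma(I_j)/2\big)\ge3/16.\tag{2.21}$$

If $p\ge2$, then $\mathbb E[S_j\sum_i\sqrt{\mu_i}s_i]=\Gamma(I_j)$, so $\|S_j\|_2\ge\Gamma(I_j)$. Since $S_j$ is a linear combination of independent signs, $\mathbb ES_j^4\le3(\mathbb ES_j^2)^2$. The Paley–Zygmund inequality gives (2.21).

If $p<2$, then $S_j=s_Lf(L)$, where for $\mu_i>0$,

$$f(i):=\sum_{n\in I_j}\alpha_n\sum_{m=0}^n(\theta_{m+1,n}-\theta_{m,n})\mathbf 1_{\{m\le i\le n\}}\mu[m,n]^{-1/p}.$$

The number $\lambda f(i)$ is the $i$th partial derivative of the objective in (2.7) at $\mu$. Since $\mu$ is a maximizer, $f$ is constant on the support of $\mu$. As $\sum\mu_if(i)=\Gamma(I_j)$, we obtain $|S_j|=\Gamma(I_j)$ almost surely. This proves (2.21).

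The events $\{|\chi_jS_j|\ge1/2\}$ are independent and have probabilities at least $3\pi_j/16$. Since $\sum\pi_j=\infty$, infinitely many of them occur almost surely. On the other hand, (2.6) gives

$$\chi_jS_j=u_{n_j}-u_{n_{j+1}}-\sum_{n\in I_j}t_nu_n.$$

By (2.1), the right side tends to zero on the event $\{u_n\to0\}$. This event therefore has probability zero, and $\bar u=0$. □

**Remark 2.1.** Condition (2.5) is used only in the last sentence of the proof of Theorem 2.2. Without it, (2.11) remains necessary and sufficient, over the same class, for almost sure tracking of the noise-free sequence: $\|u_n-v_n\|\to0$.

## 3. The Criterion for Concrete Noise Classes

### 3.1. Biased martingale noise

Let $\theta_{m,n}=\beta_n$ for $1\le m\le n$, and let $\sigma_n\ge\max\{1,\beta_n\}$. Then

$$Q_n(\mu)=\beta_n\mu[0,n]^\lambda+(\sigma_n-\beta_n)\mu_n^\lambda.$$

Consequently, $\Gamma(J)$ lies between the maximum and the sum of

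$$\sum_{n\in J}\alpha_n\beta_n\qquad\text{and}\qquad\Big(\sum_{n\in J}(\alpha_n\sigma_n)^q\Big)^{1/q}.$$

The upper bound is Hölder's inequality. The lower bounds follow from the choice $\mu_0=1$ and from Lemma 2.2(a). For $1<p\le2$, criterion (2.11) thus becomes

$$\sum_n(\alpha_n\sigma_n)^p<\infty\qquad\text{and}\qquad\sum_j\Big(\sum_{n\in I_j}\alpha_n\beta_n\Big)^p<\infty.\tag{3.1}$$

**Corollary 3.1.** *Theorem 2.2 contains [1, Theorem 2.3], as recalled in Section 1.*

*Proof.* We may assume that $\omega_n$ is $\mathbb F_{n+1}$-measurable. Indeed, conditioning the variational characterization of the projection shows that replacing $\omega_n$ by $\mathbb E[\omega_n|\mathbb F_{n+1}]$ leaves the iterates unchanged, and it preserves (1.3).

Take $p=2$, $\xi_n=0$, and $\sigma_n=1+\beta_n+\delta_n^{-1/2}$. Then (1.3) and (A₁) give (A₂), and (1.4) gives (3.1). For $j\ge2$, the Cauchy–Schwarz inequality yields

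$$\sum_{n\in I_j}|\varepsilon_n-\varepsilon_{n-1}|\le\sup_n\varepsilon_n\Big(\sum_{n\in I_j}t_n\Big)^{1/2}\Big(\sum_{n\in I_j}\frac1{t_n}\Big|\frac{\varepsilon_{n-1}-\varepsilon_n}{\varepsilon_n}\Big|^2\Big)^{1/2}.$$

The right side tends to zero by (1.4) and (2.1). Hence (2.5) holds. □

### 3.2. Profiles that depend only on the lag

Let $1=\psi_0\ge\psi_1\ge\dots\ge0$, and let $\theta_{m,n}=\psi_{n+1-m}$ for $1\le m\le n+1$. Put

$$\Theta(N):=\sum_{i=0}^{N-1}\frac{\psi_i}{(i+1)^{1/q}}.$$

**Proposition 3.1.** *For this profile and every interval $J$ of $N$ indices,*

$$\lambda(2N)^{-\lambda}\,\Theta(N)\sum_{n\in J}\alpha_n\le\Gamma(J)\le\Theta(N)\Big(\sum_{n\in J}\alpha_n^q\Big)^{1/q}.\tag{3.2}$$

*In particular, if $1<p\le2$ and $\sum_{i\ge1}\psi_i\,i^{-1/p}<\infty$, then (2.11) is equivalent to $\sum\alpha_n^p<\infty$.*

*Proof.* Let $\kappa$ be the probability measure on $\{0,1,\dots,\infty\}$ with $\kappa(\{i,\dots,\infty\})=\psi_i$. Setting $\mu_i=0$ for $i<0$, we have

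$$Q_n(\mu)=\int\mu[n-i,n]^\lambda\,\kappa(di).$$

Furthermore,

$$\int\min\{i+1,N\}^\lambda\,\kappa(di)=\sum_{i=0}^{N-1}\psi_i\big((i+1)^\lambda-i^\lambda\big),$$

and this number lies between $\lambda\Theta(N)$ and $\Theta(N)$.

For $\mu\in\mathcal P$, we have $\sum_{n\in J}\mu[n-i,n]\le\min\{i+1,N\}$. Hölder's inequality then gives the upper bound in (3.2).

For the lower bound, let $\mu$ be the average of the uniform law on $J$ and the point mass at $\min J$. It satisfies $\mu[n-i,n]\ge\min\{i+1,N\}/(2N)$ for every $n\in J$.

The last assertion follows from (3.2) and Lemma 2.2(a), since $\Theta$ is then bounded. □

For $p=2$, the condition $\sum\psi_i/\sqrt i<\infty$ is of the type known to control ordinary partial sums, see [13, 15]. Here it controls the nonlinear projected iteration as well.

### 3.3. Two sources of dependent noise

In both examples, $H$ is separable and $u_1$ is deterministic.

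*Markov samples.* Let $\{Z_n\}_{n\ge0}$ be a Markov chain with kernel $P$ and invariant law $\pi$, and let $\mathbb F_n=\sigma(Z_0,\dots,Z_{n-1})$. Suppose that

$$\|P^i(x,\cdot)-\pi\|_{TV}\le W(x)\psi_i,\qquad\sup_n\|W(Z_n)\|_p<\infty.$$

Let $F(u)=\int G(u,x)\,\pi(dx)$, where $G$ is jointly measurable and $\|G(u,x)\|\le c(1+\|u\|)$. Put $\xi_n(u)=G(u,Z_n)-F(u)$.

The Markov property gives (2.8) with $\Lambda_{m,n}=CW(Z_{m-1})\psi_{n+1-m}$ for $m\le n$, and with a constant for $m=n+1$. Alternative (M) holds if every $G(\cdot,x)$ is monotone, as for gradients of convex losses. After enlarging the constants, (L) holds if the maps $G(\cdot,x)$ are uniformly Lipschitz. In that case only their mean has to be monotone.

*Long memory.* Let $\xi_n=\sum_{i\ge0}c_iZ_{n-i}$, where the $Z_i$, $i\in\mathbb Z$, are independent, identically distributed, centered, and in $L^p(\Omega,H)$. Let $\mathbb F_n=\sigma(Z_i:i<n)$. The Marcinkiewicz–Zygmund inequality in $H$ gives

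$$\|\mathbb E[\xi_n|\mathbb F_m]\|_p\le C\Big(\sum_{i\ge n+1-m}|c_i|^q\Big)^{1/q}.$$

If $|c_i|\le C(1+i)^{-\gamma-1/q}$ with $\gamma>0$, then (A₂) holds with $\psi_i=(1+i)^{-\gamma}$. This allows nonsummable coefficients and infinite variance at the same time.

## 4. An Example with Polynomial Parameters

**Corollary 4.1.** *Let $\alpha_n=n^{-a}$ and $\varepsilon_n=n^{-b}$, where $a,b>0$ and $a+b\le1$. Let $1<p<\infty$, and take the profile of Section 3.2 with $\psi_i=(1+i)^{-\gamma}$, $\gamma>0$. Put*

$$h:=\max\Big\{\frac12,\frac1p,1-\gamma\Big\}.$$

*Then $u_n\to\bar u$ almost surely for all problems and noises admitted in Theorem 2.2 if and only if*

$$p\big(a-h(a+b)\big)>1-a-b.\tag{4.1}$$

*Proof.* Condition (A₃) holds. Put $s=a+b$ and $N_j=n_{j+1}-n_j$. By (2.1), the ratios $n_{j+1}/n_j$ are bounded and $N_j\asymp n_j^s$. Also, $n_j\asymp j^{1/(1-s)}$ if $s<1$, while $\log n_j\asymp j$ for large $j$ if $s=1$.

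The two bounds in (3.2) are therefore comparable on $I_j$, and

$$\Gamma(I_j)\asymp n_j^{-a}N_j^{1/q}\Theta(N_j)\asymp n_j^{-(a-hs)},$$

except that the last expression gains a factor $\log(1+n_j)$ when $\gamma=\lambda$. In either case, $\sum\Gamma(I_j)^p$ converges exactly when (4.1) holds. Theorems 2.2 and 2.3 complete the proof. □

The table lists some instances, always with $a,b>0$ and $a+b\le1$.

| Moment | Decay of dependence | Exact condition |
|---|---|---|
| $p=2$ | $\gamma\ge1/2$ | $a>1/2$ |
| $p=2$ | $\gamma=1/4$ | $3a-b>2$ |
| $p=3/2$ | $\gamma\ge1/3$ | $a>2/3$ |
| $p=3/2$ | $\gamma=1/4$ | $11a-b>8$ |
| $p=4$ | $\gamma\ge1/2$ | $3a-b>1$ |

By comparison, (1.4) requires $a>1/2$ and $a+b<1$, and the theorem of [1] covers none of these five noise classes.

## 5. Concluding Remarks

For solvable variational inequalities with a monotone, hemicontinuous map of linear growth, and for parameters satisfying (A₃), the series (2.11) decides almost sure convergence over the noise class (A₂). The worst case already occurs for the zero map on the real line. Nonlinearity, constraints, and infinite dimension therefore impose no further restriction on the step sizes.

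Necessity refers to the whole class, and a particular noise may allow larger steps. For instance, our moment bounds are unconditional, whereas [7] exploits conditional bounds when $p>2$. We do not claim that the deterministic condition (2.5) is necessary. Markov chains whose transition kernel depends on the current iterate are not covered in general, and finding the corresponding criterion for them is a natural next question.
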